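\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm,cite,bm}

\def\be{\begin{equation}}
\def\ee{\end{equation}}
\def\D{\mathcal{D}}
\def\C{\mathcal{C}}
\def\R{\mathbb{R}}
\def\Y{\mathbb{Y}}
\def\vd{\mathbf{d}}
\def\ve{\mathbf{e}}
\def\vf{\mathbf{f}}
\def\vg{\mathbf{g}}
\def\vq{\mathbf{q}}
\def\vr{\mathbf{r}}
\def\vu{\mathbf{u}}
\def\vv{\mathbf{v}}
\def\vw{\mathbf{w}}
\def\vx{\mathbf{x}}
\def\vy{\mathbf{y}}
\def\vz{\mathbf{z}}
\def\vG{\mathbf{G}}
\def\vI{\mathbf{I}}
\def\vphi{\bm{\phi}}
\def\vpsi{\bm{\psi}}
\def\O{\operatorname{O}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\eps}{\epsilon}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\begin{document}
\title{Sharp Tolerance Requirements for\\ Self Projected Matching Pursuit}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Self Projected Matching Pursuit replaces the least squares step of
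Orthogonal Matching Pursuit by an inner iteration which is halted by a
tolerance. The effect of that tolerance on the approximation is
determined, for signals in the convex hull of the dictionary and with no
assumption on conditioning. With a fixed tolerance $\eps$, the worst-case
error after $k$ iterations has the exact order
$\min\{k,\log(1/\eps)\}^{-1/2}$, for $k$ up to almost $\eps^{-2}$. With
tolerances $k^{-p}$, $p>2/3$, the worst-case convergence exponent is
exactly $\min\{p/4,1/2\}$. Hence, making the early projections less
accurate turns an exponential requirement on the tolerance into a
polynomial one. The first result, and the upper bound in the second,
extend to compact dictionaries, for which the entropy rate of Orthogonal
Matching Pursuit is reached in polynomially many inner steps.
\end{abstract}

\section{Introduction}
Greedy strategies approximate a signal by a superposition of atoms which
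are chosen, one at a time, from a set called a dictionary. Matching
Pursuit (MP) \cite{MZ93} subtracts from the residual its component along
the chosen atom. Orthogonal Matching Pursuit (OMP) \cite{PRK93} subtracts
its projection onto the span of all the atoms chosen so far. The benefit
of the projection is well understood for signals in the symmetric convex
hull of the dictionary. After $k$ iterations the OMP error is at most
$k^{-1/2}$ \cite{DT96}, and it is $\O(k^{-s})$ if the entropy numbers of
the hull decay at that rate \cite{SX22,LS24}. The worst-case exponent of
MP is only about $0.182$ \cite{Sil04,KS23}.

Self Projected Matching Pursuit (SPMP) \cite{RNB13} aims at the accuracy
of OMP with the storage of MP. It computes the projection by running MP
on the selected atoms, until their inner products with the residual all
fall below a tolerance $\eps$. Rebollo-Neira, Rozlo\v zn\'{\i}k and Sasmal
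\cite{RRS16} proved that the squared error of this inner iteration
contracts by the factor $1-\lambda_{\min}/k$ per step, where
$\lambda_{\min}$ is the least eigenvalue of the Gram matrix of the
selected atoms. On that basis they recommend the method for well posed
problems. However, SPMP coincides with OMP only in the limit $\eps\to0$,
and $\lambda_{\min}$ is produced by the algorithm, so it is not known
beforehand. This raises the question addressed here: {\em how small must
the tolerance be for SPMP to inherit the convergence rate of OMP?}

The available theory of inexact greedy strategies does not answer it.
The approximate Chebyshev algorithm \cite{Tem05,Der15} requires the norm
of the residual to be within a factor close to one of its minimum. The
approximate biorthogonal algorithms of \cite{DT19} require the residual
to be nearly orthogonal to the approximation. The stopping test of SPMP
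does not by itself imply either property. Gradient pursuits \cite{BD08},
Blended Matching Pursuit \cite{CP19} and the coordinate rule of
\cite{FFSF20} also work preferentially on the selected atoms, and
\cite{CP19} uses a decreasing threshold for that purpose. Their
guarantees involve constants, such as the inradius of the convex hull,
which degenerate for ill posed problems. This paper contributes the
following results:
\begin{itemize}
\item
The exact order of the worst-case error of SPMP with a fixed tolerance.
To keep the OMP rate for $k$ iterations, a tolerance exponentially small
in $k$ is necessary and sufficient, even for compact dictionaries.
\item
The proof that tolerances $k^{-p}$ give the rate $k^{-1/2}$ for every
dictionary if $p>2$, and the entropy rate $k^{-s}$ if $p>4s$. The number
of inner steps is polynomial in $k$, whatever the value of
$\lambda_{\min}$.
\item
The proof that the threshold $p=2$ is sharp. For $2/3<p\le2$ the
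worst-case exponent is exactly $p/4$.
\end{itemize}

Sec.~\ref{SPMP} describes the algorithm and establishes the first two
results. Sec.~\ref{Sharp} constructs the dictionaries which give the
third. Sec.~\ref{Con} draws the conclusions and lists the cases left open.

\section{SPMP with inexact projections}
\label{SPMP}
Vectors are written in boldface and belong to a real Hilbert space, for
instance $\R^N$. A dictionary $\D$ is a set of unit vectors, called
atoms. We denote by $\|\vf\|_{\D}$ the infimum of the numbers $t>0$ for
which $\vf/t$ lies in the closed convex hull of $\D\cup(-\D)$. Thus
$|\la\vg,\vf\ra|\le\|\vf\|_{\D}\sup_{\vd\in\D}|\la\vg,\vd\ra|$ for every
$\vg$. The letters $c$ and $C$ stand for positive constants which may
change from line to line. Arithmetic is exact.

A {\em step} on the atom $\vd$ is the update
$\vr\leftarrow\vr-\la\vd,\vr\ra\vd$, and its {\em size} is
$|\la\vd,\vr\ra|$. A step reduces $\|\vr\|^2$ by the square of its size.
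Given tolerances $\eps_1\ge\eps_2\ge\cdots>0$, SPMP starts from
$\vr^0=\vf$, and its $k$-th iteration has two parts.
\begin{itemize}
\item[i)] {\em Selection.} Choose $\vd_{\ell_k}\in\D$ maximizing
$|\la\vd,\vr^{k-1}\ra|$ and make a step on it.
\item[ii)] {\em Self projection.} While
$\max_{i\le k}|\la\vd_{\ell_i},\vr\ra|\ge\eps_k$, make a step on an atom
attaining this maximum. The resulting residual is $\vr^k$, and
$\vf^k=\vf-\vr^k$.
\end{itemize}
The algorithm in \cite{RNB13,RRS16} is the case $\eps_k=\eps$. The
maximum in i) is assumed to be attained, and ties are broken arbitrarily.
Part ii) terminates, because each of its steps reduces $\|\vr\|^2$ by at
least $\eps_k^2$. On termination
\be
\label{stop}
|\la\vd_{\ell_i},\vr^k\ra|<\eps_k,\qquad i=1,\ldots,k.
\ee
Multiplying the signal and the tolerances by the same number only
rescales the residuals, so we normalize to $\|\vf\|_{\D}\le1$. Set
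$$a_k=\|\vr^k\|^2\le1,\qquad \Delta_k=a_{k-1}-a_k,\qquad
\rho_k=|\la\vd_{\ell_k},\vr^{k-1}\ra|.$$
If $\vf^k=\sum_{i=1}^kc(i)\vd_{\ell_i}$, then \eqref{stop} gives
\be
\label{basic}
a_k=\la\vr^k,\vf\ra-\la\vr^k,\vf^k\ra\le
\rho_{k+1}+\eps_k\sum_{i=1}^k|c(i)|.
\ee

General and compact dictionaries are treated together. For $s\ge1/2$ let
$\C(s,E)$ be the class of dictionaries such that, for every $m$, the Gram
matrix $\vG$ of any $m$ atoms satisfies
\be
\label{class}
\det\vG\le\left(E\,m^{1/2-s}\right)^{2m}.
\ee
By Hadamard's inequality {\em every dictionary belongs to $\C(1/2,1)$}.
Furthermore, \cite[Lemma 2.1]{LS24} states that
$(\det\vG)^{1/(2m)}\le(m!\,V_m)^{1/m}e_m$, where $V_m$ is the volume of
the unit ball of $\R^m$ and $e_m$ is the $m$-th dyadic entropy number of
the symmetric convex hull of $\D$. Since $(m!\,V_m)^{1/m}\le C\sqrt m$,
the hypothesis $e_m=\O(m^{-s})$, under which OMP has the rate $k^{-s}$,
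implies $\D\in\C(s,E)$ for some $E$.

\subsection{Size of the selection steps}
The first term in \eqref{basic} is controlled by a regularized version of
the volume argument which Li and Siegel \cite{LS24} apply to OMP.

\begin{lemma}
\label{lvol}
Let $\D\in\C(s,E)$ and let $I\subset\{n+1,\ldots,2n\}$ have $m\ge1$
elements. Then, with $C$ depending only on $s$ and $E$,
$$\min_{l\in I}\rho_l\le C\left(\sqrt{a_n}\,m^{-s}+\sqrt m\,\eps_n\right).$$
\end{lemma}
\begin{proof}
We may assume that $\rho_l\ge\eps_n$ for all $l\in I$. Then every step of
iteration $l\in I$ has size at least $\eps_l$, so these sizes add up to
at most $\Delta_l/\eps_l$. By \eqref{stop} the vector
$\vz_l=\vr^{l-1}-\vr^l$ satisfies $|\la\vr^l,\vz_l\ra|\le\Delta_l$, and
consequently
$$\|\vz_l\|^2=\Delta_l-2\la\vr^l,\vz_l\ra\le3\Delta_l.$$
Let $\xi=Em^{1/2-s}$. Consider the augmented atoms
$(\vd_{\ell_l},\xi\ve_l)$, $l\in I$, with $\ve_l$ orthonormal, and let
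$h_l$ be the distance from each of them to the span of the preceding
ones. There are numbers $b_i$, with $i\in I$ and $i<l$, such that
$$h_l^2=\Big\|\vd_{\ell_l}-\sum_ib_i\vd_{\ell_i}\Big\|^2+
\xi^2\Big(1+\sum_ib_i^2\Big).$$
In particular $1+\sum_i|b_i|\le\sqrt m\,h_l/\xi$. From \eqref{stop} we have
$|\la\vz_l,\vd_{\ell_l}\ra|\ge\rho_l-\eps_n$, and
$|\la\vz_l,\vd_{\ell_i}\ra|\le2\eps_n$ for $i<l$. Taking the inner
product of $\vz_l$ with $\vd_{\ell_l}-\sum_ib_i\vd_{\ell_i}$ yields
\be
\label{rhoh}
\rho_l\le h_l\left(\sqrt{3\Delta_l}+2\sqrt m\,\eps_n/\xi\right).
\ee
Let $\vG_J$ be the Gram matrix of $\{\vd_{\ell_l}\}_{l\in J}$. For
nonempty $J\subset I$, \eqref{class} gives
$\det\vG_J\le\xi^{2|J|}(m/|J|)^{(2s-1)|J|}\le\xi^{2|J|}e^{(2s-1)m}$. Hence
$$\prod_{l\in I}h_l^2=\det(\vG_I+\xi^2\vI)=
\sum_{J\subset I}\xi^{2(m-|J|)}\det\vG_J\le\left(2e^{2s-1}\xi^2\right)^m.$$
Take the geometric mean of \eqref{rhoh} over $l\in I$, and bound that of
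the second factor by its arithmetic mean. Since
$\sum_{l\in I}\Delta_l\le a_n$, we obtain
$\min_l\rho_l\le C\xi(\sqrt{3a_n/m}+2\sqrt m\,\eps_n/\xi)$.
\end{proof}

\subsection{Convergence rate with a fixed tolerance}
The selection criterion acts on the numbers
$\la\vr^{i-1},\vd_{\ell_l}\ra$ as a pivoting rule. The coefficients in
\eqref{basic} are therefore subject to the growth factor $2^k$ familiar
from Gaussian elimination with partial pivoting \cite{Hig02}.

\begin{lemma}
\label{lpiv}
If all the tolerances equal $\eps$, then
$a_k\le\rho_{k+1}+4\sqrt{2^k\eps}$ for every $k$.
\end{lemma}
\begin{proof}
We may assume $2^k\eps\le1$. Put $\rho=2\sqrt{2^k\eps}$ and let
$m\in\{0,\ldots,k\}$ be the largest integer such that
$\rho_1,\ldots,\rho_m\ge\rho$. Write $\vf^m=\sum_{l\le m}c(l)\vd_{\ell_l}$
and $T_i=\sum_{l=i}^m|c(l)|$. The number
$|\la\vr^{i-1},\vd_{\ell_l}\ra|$ is less than $\eps$ for $l<i$, equal to
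$\rho_i$ for $l=i$, and at most $\rho_i$ for $l>i$. As
$|\la\vr^{i-1},\vf^m\ra|\le2$, it follows that
$$|c(i)|\le T_{i+1}+(2+\eps T_1)/\rho,\qquad i=1,\ldots,m.$$
Thus $T_1\le2^k(2+\eps T_1)/\rho$. Because $2^k\eps/\rho\le1/2$, this
implies $\eps T_1\le2^{k+2}\eps/\rho=\rho$, and \eqref{basic} gives
$a_m\le\rho_{m+1}+\rho$. If $m=k$ the lemma is proved. Otherwise
$\rho_{m+1}<\rho$ and $a_k\le a_m\le2\rho$.
\end{proof}

\begin{theorem}
\label{tfix}
Let $s\ge1/2$ and $E\ge4^{s-1/2}$. Let $\mathcal{E}(k,\eps)$ be the
supremum of $\|\vr^k\|$ over all runs of SPMP with fixed tolerance
$\eps$, $\D\in\C(s,E)$ and $\|\vf\|_{\D}\le1$. There are constants $c$
and $C$, depending only on $s$ and $E$, such that for $\eps\le c$ and
$1\le k\le c\,\eps^{-2}\log^{-2s}(1/\eps)$,
\be
\label{fixed}
c\,\min\{k,\log(1/\eps)\}^{-s}\le\mathcal{E}(k,\eps)\le
C\,\min\{k,\log(1/\eps)\}^{-s}.
\ee
The upper bound holds for all $k$. The lower bound is realized by a basis
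of $\R^N$, with $N\le C\log(1/\eps)$, and a signal which is a combination
of two atoms.
\end{theorem}
\begin{proof}
{\em Upper bound.} Suppose that $16^n\eps\le1$. Let $l$ minimize $\rho_l$
over $\{n+1,\ldots,2n\}$. By Lemmas \ref{lpiv} and \ref{lvol},
$$a_{2n}\le a_{l-1}\le\rho_l+4\cdot2^{-n}\le
C\left(\sqrt{a_n}\,n^{-s}+n^{-2s}\right).$$
So $A_n=n^{2s}a_n$ satisfies $A_1\le1$ and $A_{2n}\le C(1+\sqrt{A_n})$.
It is therefore bounded by a constant for all powers of two with
$16^n\eps\le1$. The upper bound follows because $a_k$ is nonincreasing.

{\em The dictionary for the lower bound.} For an integer $n\ge3$ set
$$\gamma=\frac{n^{1/2-s}}{10},\qquad\Lambda=\frac{126\,n}{\gamma^2},\qquad
\eps'=\Lambda\eps,\qquad\chi=\left(\frac43\right)^{n-1}\eps',$$
and call $n$ admissible if $\chi\le10^{-4}$. For small $\eps$ the
admissible values are $3,\ldots,n^\star$, where $n^\star$ is of order
$\log(1/\eps)$. By maximality, $\chi\ge c$ when $n=n^\star$.

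Fix an admissible $n$ and an orthonormal basis $\ve_0,\ldots,\ve_{n+2}$ of
$\R^{n+3}$. Define
$$\vu=\sum_{i=1}^n\left(\frac34\right)^{n-i}\ve_i+\sqrt n\,\ve_{n+1},\qquad
\vy=\sum_{i=1}^n\ve_i+\sqrt n\,\ve_{n+1}+L\ve_{n+2},$$
where $L>0$ is given by $L^2=\frac\chi2\la\vy,\vu\ra$ (the right side does
not involve $L$). Then $L^2\ge\chi n/2$, $\|\vu\|^2\le2n$ and
$2n\le\|\vy\|^2\le3n$. Let $\vg_0=0$, $\vg_1=\ve_1$ and
$$\vg_i=\frac35\ve_i-\frac45\ve_{i-1}\ \ (2\le i\le n),\qquad
\vg_{n+1}=\frac{\ve_{n+1}-\sqrt n\,\ve_n}{\sqrt{n+1}},\qquad
\vg_{n+2}=\frac{\vy}{9n}.$$
The atoms are $\vd_i=(\ve_0+\gamma\vg_i)/\|\ve_0+\gamma\vg_i\|$,
$i=0,\ldots,n+2$. They form a basis, and the denominators lie in
$[1,1.01]$. Each atom is within $2\gamma$ of the line spanned by any
other. Hence, for any $m\le n+3\le2n$ atoms,
$$\sqrt{\det\vG}\le(2\gamma)^{m-1}\le(m/2)^{(1/2-s)(m-1)}\le
\left(4^{s-1/2}m^{1/2-s}\right)^m,$$
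so that $\D\in\C(s,E)$. The signal
$$\vf=\frac{125\,n}{\gamma^2}\ve_0+\frac{\vy}{\gamma}=
\frac{n}{\gamma^2}\big(116\,\ve_0+9(\ve_0+\gamma\vg_{n+2})\big)$$
has $\|\vf\|_{\D}\le\Lambda$. We run SPMP on $\vf$ with tolerance
$\eps'$, which amounts to running it on $\vf/\Lambda$ with tolerance
$\eps$.

{\em The first $n+2$ iterations select $\vd_0,\ldots,\vd_{n+1}$ in this
order.} For $i\ge1$ we have $|\la\vy,\vg_i\ra|\le1$ and
$\|\vg_i\|^2\ge2/(81n)$. With $T=125n/\gamma^2$ it holds that
$(1+1/T)^2<1+\gamma^2\|\vg_i\|^2$. Thus $\vd_0$ is selected first, and
$\vr^1=\vy/\gamma$.

Suppose that $\vd_0,\ldots,\vd_m$ have been selected, with $m\le n+1$.
Write $\vr^{m+1}=\alpha\ve_0+\vq/\gamma$, with $\vq\perp\ve_0$. Then
$\|\vq\|\le\|\vy\|$, and the components of $\vq$ satisfy $q(i)=y(i)$ for
$i>m$. By \eqref{stop}, $|\alpha|<\eps'$ and $|\la\vq,\vg_i\ra|<3\eps'$
for $i\le m$. For the indices not exceeding $m$ this gives
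$|q(1)|<3\eps'$ and
$$|q(i)|+15\eps'\le\tfrac43\big(|q(i-1)|+15\eps'\big)\ \ (2\le i\le n),
\qquad|q(n+1)|\le\sqrt n\,\big(|q(n)|+15\eps'\big).$$
Consequently
\be
\label{qb}
|q(i)|\le18\chi\,u(i),\qquad i=1,\ldots,m.
\ee
If $m\le n$ it follows that $\la\vq,\vg_{m+1}\ra\ge0.59$. On the other
hand, $|\la\vq,\vg_i\ra|\le1/5$ for $m+1<i\le n+1$, and
$|\la\vq,\vg_{n+2}\ra|\le1/3$. Since $\eps'\le10^{-4}$, the next atom to
be selected is $\vd_{m+1}$.

In particular, the first $n+1$ iterations do not alter the component
along $\ve_{n+1}$, and
$\|\vr^{n+1}\|/\Lambda\ge\sqrt n/(\gamma\Lambda)\ge c\,n^{-s}$. The choice
$n=\max\{3,k-1\}$ proves the lower bound for $k\le n^\star+1$.

{\em The residual is then trapped.} Take $n=n^\star$ and
$$\vz=\gamma^{-1}\left(L\ve_{n+2}-\tfrac\chi2\vu\right).$$
Notice that $\vu\perp\vg_i$ for $2\le i\le n+1$, and that $\vz\perp\vy$
by the choice of $L$. Hence $\vz$ is orthogonal to all the atoms but
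$\vd_1$, and $|\la\vz,\vd_1\ra|\le\eps'/2$. From \eqref{qb} with $m=n+1$,
$$\gamma^2\|\vr^{n+2}-\vz\|^2\le\chi^2+(18.5\chi)^2\,2n\le
1400\,\chi L^2\le0.14\,L^2.$$
A step on any atom $\vd$, with $b=\la\vd,\vr\ra$, changes
$\|\vr-\vz\|^2$ by
$$-b^2+2b\la\vd,\vz\ra\le|b|(\eps'-|b|).$$
For a self projection step this is nonpositive, which is the Fej\'er
property of relaxation methods \cite{MS54}. For a selection step it is at
most $\eps'^2/4$. Therefore $\|\vr^k-\vz\|\le L/(2\gamma)$ whenever
$n+2\le k\le0.44\,L^2/(\gamma\Lambda\eps)^2$. Since $\|\vz\|\ge L/\gamma$,
for these $k$ we have $\|\vr^k\|/\Lambda\ge L/(2\gamma\Lambda)$. Finally,
$L/(\gamma\Lambda)\ge c\,n^{-s}$, which gives both the lower bound and
its range of validity.
\end{proof}

{\bf Remark 1:} In this example OMP reaches a zero residual in at most
$n+3=\O(\log(1/\eps))$ iterations. For general dictionaries the theorem
shows that a fixed tolerance guarantees the error $\delta$ within
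$\O(\delta^{-2})$ iterations, as OMP does, if
$\eps\le\exp(-C\delta^{-2})$. Conversely, within the stated range of $k$,
this error can be guaranteed only if $\eps\le\exp(-c\,\delta^{-2})$.

\subsection{Convergence rate with a decreasing tolerance}
According to \eqref{basic}, stagnation requires very large coefficients.
These arise when much of the energy of the signal is removed by tiny
steps. A decreasing tolerance forbids tiny self projection steps in the
early iterations, and this is enough to prevent stagnation.

\begin{theorem}
\label{tdec}
Let $\D\in\C(s,E)$, $\|\vf\|_{\D}\le1$ and $\eps_k=\eps_1k^{-p}$, with
$p>2/3$. Then $\|\vr^k\|\le C\varphi(k)$ for all $k\ge1$, where
\be
\label{rate}
\varphi(k)=\begin{cases}
k^{-p/4}&\text{if }p<4s,\\
k^{-s}\log^{2s}(2k)&\text{if }p=4s,\\
k^{-s}&\text{if }p>4s.
\end{cases}
\ee
The first $k$ iterations contain at most $Ck^{2p}\varphi(k)^2$ self
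projection steps. The constant $C$ depends only on $p$, $s$, $E$ and
$\eps_1$.
\end{theorem}
\begin{proof}
As in the analysis of MP in \cite{DT96}, we keep track of the sum $B_k$
of the sizes of all the steps in the first $k$ iterations. Self
projection steps of iteration $k$ have size at least $\eps_k$, and
$\rho_k\le\rho_k^2/\eps_k+\eps_k/4$. Hence
$$B_k-B_{k-1}\le\Delta_k/\eps_k+\eps_k/4.$$
With $\mu_k=\min\{\rho_{k+1},a_k\}$, inequality \eqref{basic} implies
$a_k\le\mu_k+\eps_kB_k$. In terms of $W_k=B_k+a_k/\eps_k$ this reads
$2a_k\le\mu_k+\eps_kW_k$. Setting $\pi_k=(1+1/k)^p-1$ we obtain
$$W_{k+1}\le W_k+\frac{\pi_ka_k}{\eps_k}+\frac{\eps_{k+1}}4\le
\left(1+\frac{\pi_k}2\right)W_k+\frac{\pi_k\mu_k}{2\eps_k}+
\frac{\eps_{k+1}}4.$$
Since $\pi_k=p/k+\O(k^{-2})$, we have
$\prod_{i=m}^{k-1}(1+\pi_i/2)\le C(k/m)^{p/2}$. Moreover $W_1\le C$ and
$\sum_mm^{-3p/2}<\infty$. Iterating the recurrence gives
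\be
\label{duh}
a_k\le\eps_kW_k\le Ck^{-p/2}\Big(1+\sum_{m=1}^{k-1}m^{p/2-1}\mu_m\Big).
\ee
We claim that, with $\vartheta=1-1/(4s)$,
\be
\label{dyad}
a_k\le Ck^{-p/2}\Big(1+\sum_{n=2^i<k}n^{(p-1)/2}a_n^{\vartheta}\Big).
\ee
If $p<2$ the function $\varphi$ does not depend on $s$, so we may and do
take $s=1/2$. As $\rho_l^2\le\Delta_l$, we have
$\sum_{m=n}^{2n-1}\mu_m\le\sqrt{na_n}$, and \eqref{dyad} follows. If
$p\ge2$ we use Lemma \ref{lvol}. It shows that the $m$-th largest of
$\rho_{n+1},\ldots,\rho_{2n}$ is at most
$C(\sqrt{a_n}\,m^{-s}+\sqrt n\,\eps_n)$. From
$\min\{x,y\}\le x^{1/(2s)}y^{1-1/(2s)}$ we get
$$\sum_{m=n}^{2n-1}\mu_m\le
C\sum_{m=1}^n\left(a_n^{\vartheta}m^{-1/2}+\sqrt n\,\eps_n\right)\le
C\left(\sqrt n\,a_n^{\vartheta}+n^{3/2-p}\right).$$
The last term contributes to the sum in \eqref{duh} at most
$C\sum_{n=2^i}n^{(1-p)/2}<\infty$. This proves \eqref{dyad}.

Now $n^{(p-1)/2}\varphi(n)^{2\vartheta}$ equals, in the three cases of
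\eqref{rate} respectively,
$$n^{p/(8s)-1/2},\qquad\log^{4s-1}(2n),\qquad n^{p/2-2s}.$$
In each case, one plus its sum over $n=2^i<k$ is at most
$Ck^{p/2}\varphi(k)^2$. By \eqref{dyad}, the number
$A=\max_{1\le k\le K}a_k/\varphi(k)^2$ then satisfies
$A\le C(1+A^{\vartheta})$. As $\vartheta<1$, it is bounded independently
of $K$.

The number of self projection steps is at most
$$\sum_{m\le k}\frac{\Delta_m}{\eps_m^2}\le
C\Big(1+\sum_{n=2^i<k}n^{2p}a_n\Big)\le Ck^{2p}\varphi(k)^2,$$
where the last inequality holds because the bounds for the terms grow
geometrically.
\end{proof}

{\bf Remark 2:} Suppose that $K$ iterations are to be performed. The
tolerances $\eps_k=k^{-3}$ give an error $\O(K^{-1/2})$ for every
dictionary. If all of them are replaced by the smaller value $K^{-3}$, or
by $K^{-100}$, Theorem \ref{tfix} shows that the worst-case error rises
to the order $(\log K)^{-1/2}$.

\section{On the sharpness of the exponent}
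\label{Sharp}
This section shows that the exponent $p/4$ in \eqref{rate} cannot be
improved for general dictionaries.

\begin{theorem}
\label{tlow}
Let $\eps_k=k^{-p}$, with $p>2/3$, and let $\beta>1/4$. There exist a
countable dictionary, a signal which is a linear combination of two
atoms, and $c>0$, such that
$$\|\vr^k\|\ge c\,k^{-p\beta},\qquad k\ge1.$$
Moreover, for all small $\delta$, at least $c\,\delta^{2-2/\beta}$ self
projection steps are made before the norm of the residual falls to
$\delta$.
\end{theorem}

Both assertions become stronger as $\beta$ decreases. We therefore assume
that
\be
\label{beta}
1/4<\beta<1/3\qquad\text{and}\qquad p(1-\beta)>1/2.
\ee
As in the lower bounds for MP \cite{LT03,KS23}, the residuals are
prescribed first and the atoms are fitted to them. The device which puts
the signal in the span of two atoms is taken from \cite{KS23}. The
additional difficulty here is to control the self projections. The
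residual will travel along a smooth curve, and each stretch will be
covered by alternating steps on a pair of nearly opposite atoms.
Auxiliary atoms activate each pair at the right time and leave it
inactive afterwards.

\subsection{The path of the residual}
\begin{lemma}
\label{lcurve}
There exist $\eta\in(0,1/8)$, $A>0$, a curve $\vx(t)$ in $L^2(\R)$ with
$\|\vx(t)\|=e^{-\beta t}$, and a Lipschitz function $F$ with
\be
\label{F}
F(0)=1,\qquad|F|\le2-8\eta\ \text{ on }[0,\infty),\qquad
|F|\le4-8\eta\ \text{ on }\R,
\ee
such that
\begin{align}
\la\vx(t),\vx(t')-\vx(t'')\ra&=
e^{-t}\int_{t'}^{t''}\beta e^{(1-2\beta)y}F(t-y)\,dy,\label{c1}\\
\|\vx(t)-\vx(t+\ell)\|&=Ae^{-\beta t}\ell\,(1+\O(\ell))
\quad\text{as }\ell\downarrow0,\label{c2}\\
|\la\vx(t),\vx(t')\ra|&\le C(t')\,e^{-t}\quad\text{for }t\ge t'.\label{c3}
\end{align}
\end{lemma}
\begin{proof}
Let $b=1-\beta$. By \eqref{beta}, for large $M$ we can write
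$M/((M-b)\beta)=4-8\eta$ with $\eta\in(0,1/8)$. The normalized
autocorrelation of the function $(e^{-by}-e^{-My})1_{y>0}$ is
$$R(u)=\frac{Me^{-b|u|}-be^{-M|u|}}{M-b}=1-\frac{Mb}2u^2+\O(|u|^3).$$
Let $\vx(t)$ be the translate of that function by $t$, scaled to have
norm $e^{-\beta t}$. Then $\la\vx(t),\vx(y)\ra=e^{-\beta(t+y)}R(t-y)$.
This gives \eqref{c3}, and also \eqref{c2} with $A^2=\beta^2+Mb$.
Differentiation in $y$ gives \eqref{c1} with
$$F(u)=e^{bu}\left(R(u)+R'(u)/\beta\right).$$
For $u\ge0$, $F$ is an affine function of $e^{-(M-b)u}$. It moves
monotonically from $F(0)=1$ to the negative limit
$(2-1/\beta)M/(M-b)\ge-(2-8\eta)$. For $u\le0$ we have
$0\le R\le M/(M-b)$ and $0\le R'\le Mb/(M-b)$. Since $1+b/\beta=1/\beta$,
there $0\le F\le4-8\eta$.
\end{proof}

The next lemma provides the auxiliary atoms, which we call {\em steering
atoms}. They adjust one coordinate of the residual.

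\begin{lemma}
\label{lsteer}
Let $\vv,\ve_1,\ldots,\ve_n$ be orthonormal, with $n$ large, and let
$\frac74\nu\le H\le2\nu$ and $|\sigma_0|,|\sigma_1|\le2\nu$. Suppose that
$\la\vr,\vv\ra=\sigma_0$ and $\la\vr,\ve_l\ra=H(1+\frac1{n+l})$ for all
$l$. There is $\kappa$, with $|\kappa|\le3/n$, such that successive steps
on the atoms
\be
\label{steer}
\sqrt{1-\kappa^2}\,\ve_l-\kappa\vv,\qquad l=1,\ldots,n,
\ee
move $\sigma=\la\vr,\vv\ra$ from $\sigma_0$ to $\sigma_1$, by increments
$(1+\O(1/n))(\sigma_1-\sigma_0)/n$. The $l$-th step leaves
$\la\vr,\ve_l\ra=\O(\nu/n)$.
\end{lemma}
\begin{proof}
The $l$-th step replaces $\sigma$ by
$(1-\kappa^2)\sigma+\kappa\sqrt{1-\kappa^2}\,H(1+\frac1{n+l})$. For
$|\kappa|\le3/n$ it follows that $\sigma$ remains $\O(\nu)$, and that each
increment is $\kappa H(1+\O(1/n))$. The total increment is continuous in
$\kappa$ and, since $3H>5\nu$, it takes every value in $[-4\nu,4\nu]$.
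After the $l$-th step the residual is orthogonal to the $l$-th atom, that
is, $\sqrt{1-\kappa^2}\,\la\vr,\ve_l\ra=\kappa\sigma$.
\end{proof}

\subsection{Construction of the atoms}
\label{cons}
We first fix a small $h>0$ and then a large integer $j_0$. Let
$$\nu_j=e^{-jh},\qquad k_j=3\lceil e^{jh/p}/3\rceil+2j,\qquad
H_{j,i}=(2-\eta)\,\nu_je^{-ih/5},\quad i=0,\ldots,5,$$
so that $H_{j,5}=H_{j+1,0}$. For $j>j_0$, {\em stage $j$} consists of the
iterations $k_{j-1}<k\le k_j$. Their number has the form $3n_j+2$, with
$n_j\to\infty$ and $n_j=\O(h)k_{j-1}$.

The constants in $\O(\cdot)$ depend only on $p$ and $\beta$, and
$X\approx Y$ means $X=Y(1+\O(h))$. The symbol $o(\cdot)$ refers to
$j\to\infty$ with $h$ fixed, so $o(1)$ is absorbed in $\O(h)$ by the
choice of $j_0$. For instance, $\eps_k\approx\nu_j$ throughout stage $j$.

For each stage we adjoin to $L^2(\R)$ new orthonormal vectors $\vv_j$ and
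$\ve_{j,i,l}$, with $i\in\{0,2,4\}$ and $l=1,\ldots,n_j$. Let $\Y_j$ be the
span of the $\ve_{j,i,l}$ and
$$\vphi_j=\sum_{i,l}H_{j,i}\Big(1+\frac1{n_j+l}\Big)\ve_{j,i,l}.$$
By \eqref{beta},
\be
\label{phi}
\|\vphi_j\|^2=\O(\nu_j^{2-1/p})=o(\nu_j^{2\beta}).
\ee
We define recursively a time $t_j\in[jh,jh+h/2]$, the point
$\vx_j=\vx(t_j)$, a vector $\vpsi_j\in\Y_j$ with coordinates
$\O(\nu_j/n_j)$, and a sequence of steps which effects the transformation
\be
\label{stage}
\vx_{j-1}+\vpsi_{j-1}+\vphi_j\ \longrightarrow\ \vx_j+\vpsi_j+\vphi_{j+1}.
\ee
The recursion starts from $t_{j_0}=j_0h$ and $\vpsi_{j_0}=0$. The index
$j$ is omitted when there is no ambiguity.

{\em The pair of stage $j$.} For a trial value $t_j\in[jh,jh+h/2]$ let
$\ell=t_j-t_{j-1}\in[h/2,3h/2]$ and
$$\vw_j=\vx_{j-1}-\vx_j+\vpsi_{j-1}-\vphi_{j+1},\qquad
\vu_j=\frac{\vw_j}{\|\vw_j\|},\qquad
\omega_j=\int_{t_{j-1}}^{t_j}\beta e^{(1-2\beta)y}dy.$$
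The vector $\vu_j$ is orthogonal to $\vv_j$ and to $\Y_j$. The components
along $\vu_j$ of the two sides of \eqref{stage} are
$$\tau_0=\la\vx_{j-1}+\vpsi_{j-1},\vu_j\ra,\qquad
\tau_1=\la\vx_j+\vphi_{j+1},\vu_j\ra=\tau_0-\|\vw_j\|.$$
From \eqref{c1}, \eqref{c2}, \eqref{phi} and $F(0)=1$,
\be
\label{sizes}
\|\vw\|\approx A\ell\nu^\beta,\qquad
\omega\approx\beta\ell\nu^{2\beta-1},\qquad
\tau_0\approx\tau_1\approx\frac{\nu\omega}{\|\vw\|}\approx
\frac\beta A\nu^\beta.
\ee
Let $\bar\eps$ be the tolerance of iteration $k_{j-1}+2n_j+2$. Define
$\theta_j\in(0,\pi/4)$ and the pair of atoms by
\be
\label{theta}
2\tau_1\sin\theta_j=\bar\eps\cos2\theta_j,\qquad
\vd_j^\pm=\sin\theta_j\,\vu_j\pm\cos\theta_j\,\vv_j.
\ee
Then $\theta_j=\O(\nu^{1-\beta})$, and \eqref{sizes} gives
\be
\label{ratio}
\frac{\sin\theta_j}{\|\vw_j\|}\approx\frac1{2\omega_j}.
\ee
It remains to fix $t_j$. Put
$$\tau_*=\tau_0-(H_1+H_3)\sin\theta,\qquad
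N_j=\frac{\log(\tau_*/\tau_1)}{\log(1/\cos2\theta)}.$$
We have $\tau_*-\tau_1=\|\vw\|-\O(\nu^{2-\beta})\approx\|\vw\|$ and
$\|\vw\|/\tau_1=\O(h)$. Also
$\log(1/\cos2\theta)\approx\nu^2/(2\tau_1^2)$. Hence
\be
\label{N}
N_j\approx2\tau_1\|\vw\|\nu^{-2}\approx2\beta\ell\,\nu^{2\beta-2}.
\ee
As $t_j$ traverses its interval, $\ell$ grows by a factor of at least
$3/2$, while $N_j$ is large and varies continuously. We choose $t_j$ so
that $N_j$ is a positive integer.

{\em The steps of stage $j$.} Write $\tau=\la\vr,\vu_j\ra$,
$\sigma=\la\vr,\vv_j\ra$ and
$$c^\pm=\la\vr,\vd_j^\pm\ra=\tau\sin\theta\pm\sigma\cos\theta.$$
Initially $\tau=\tau_0$ and $\sigma=0$. A step on $\vd_j^\pm$ reduces
$\tau$ by $c^\pm\sin\theta$. For each $i\in\{0,2,4\}$, {\em group $i$}
consists of the $n_j$ steering atoms \eqref{steer} formed with $\vv_j$ and
the $\ve_{j,i,l}$. Their steps do not change $\tau$. As long as
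$\tau_1\le\tau\le\tau_0$,
\be
\label{sum}
c^++c^-=2\tau\sin\theta\approx\nu.
\ee
The prescribed steps are the following, with the parameter $\kappa$ of
each group supplied by Lemma \ref{lsteer}.
\begin{itemize}
\item[1)] Group $0$ increases $\sigma$ until $c^+=H_1$. At that point
$\sigma\approx(3/2-\eta)\nu$.
\item[2)] A step on $\vd_j^+$ gives $c^+=0$ and $\sigma\approx-\nu/2$.
\item[3)] Group $2$ decreases $\sigma$ until $c^-=H_3$. At that point
$\sigma\approx-(3/2-\eta)\nu$.
\item[4)] A step on $\vd_j^-$ gives $c^-=0$ and $\tau=\tau_*$. It is
followed by $N_j$ steps, alternately on $\vd_j^+$ and $\vd_j^-$. Each of
these has size $2\tau\sin\theta$ and multiplies $\tau$ by $\cos2\theta$.
They end with $\tau=\tau_1$ and $|\sigma|\approx\nu/2$.
\item[5)] Group $4$ returns $\sigma$ to zero.
\end{itemize}
Let $\vpsi_j$ be the final component of the residual in $\Y_j$. By Lemma
\ref{lsteer} its coordinates are $\O(\nu_j/n_j)$. The net change outside
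$\Y_j$ is $-\vw_j$, so \eqref{stage} holds. Since $\tau$ decreases
monotonically, at every moment of the stage
\be
\label{form}
\vr=(1-\lambda)(\vx_{j-1}+\vpsi_{j-1})+\lambda(\vx_j+\vphi_{j+1})+
\sigma\vv_j+\vy,
\ee
with $0\le\lambda\le1$, $|\sigma|\le2\nu_j$, $\vy\in\Y_j$ and
$\|\vy\|\le\|\vphi_j\|$.

{\em The signal and the dictionary.} Adjoin further orthonormal vectors
$\ve'_0,\ldots,\ve'_{k_{j_0}}$ and set
$$\vf=\vx_{j_0}+\vphi_{j_0+1}+\sum_{l=1}^{k_{j_0}}L_l\,\ve'_l,$$
where the numbers $L_l$ are distinct and exceed
$1+\|\vx_{j_0}+\vphi_{j_0+1}\|$. By \eqref{c3} and \eqref{form} there is
$C$ such that $|\la\vr,\vf\ra|\le C\nu_j$ throughout every stage $j$.
Choose $\mu>0$ with $\mu C\le1$ and $\mu\|\vf\|^2\le1$. The dictionary
consists of all the pairs, all the steering atoms, the vectors
$\ve'_0,\ldots,\ve'_{k_{j_0}}$, and
$\vd'=(\ve'_0+\mu\vf)/\|\ve'_0+\mu\vf\|$. The signal is a linear
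combination of $\ve'_0$ and $\vd'$.

\subsection{Execution of the algorithm}
\begin{proof}[Proof of Theorem \ref{tlow}]
The first $k_{j_0}$ iterations select $\ve'_1,\ldots,\ve'_{k_{j_0}}$ in
some order, with no self projection steps, and leave the residual
$\vx_{j_0}+\vphi_{j_0+1}$. We prove that from then on SPMP makes exactly
the steps prescribed in Sec.~\ref{cons}.

Let $\vr$ be any of the residuals \eqref{form} of stage $j$, and let
$i\ne j$. Then
$\la\vr,\vd_i^\pm\ra=\la\vr,\vw_i\ra\sin\theta_i/\|\vw_i\|$. The
components outside $L^2(\R)$ contribute nothing to $\la\vr,\vw_i\ra$ if
$|i-j|>2$. Otherwise they contribute $o(\nu_j^{2\beta})=o(\nu_j\omega_i)$,
by \eqref{phi}. For $m\in\{j-1,j\}$, \eqref{F} and \eqref{c1} give
$$|\la\vx_m,\vx_{i-1}-\vx_i\ra|\le e^{-t_m}\omega_i\cdot
\begin{cases}2-8\eta&\text{if }i<j,\\4-8\eta&\text{if }i>j.\end{cases}$$
Using \eqref{ratio} we conclude that, for small $h$,
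$$|\la\vr,\vd_i^\pm\ra|\le(1-3\eta)\nu_j\ \ (i<j),\qquad
|\la\vr,\vd_i^\pm\ra|\le(2-3\eta)\nu_j\ \ (i>j).$$
The inner products with the remaining atoms are read off \eqref{form}.
For steering atoms already used they are $o(\nu_j)$, and they vanish for
stages before $j-1$. For steering atoms of later stages they are at most
$H_{j,5}+o(\nu_j)$ in modulus, and they vanish for stages after $j+1$.
They vanish for the $\ve'_l$, and $|\la\vr,\vd'\ra|\le\nu_j$. Hence,
leaving aside the current pair $\vd_j^\pm$, the following holds throughout
stage $j$.
\begin{itemize}
\item[(a)] The inner product with each atom already selected is smaller
in modulus than the current tolerance.
\item[(b)] The inner products with the unused atoms of group $i$ of this
stage equal $H_i+o(\nu)$, and they decrease strictly with $l$.
\item[(c)] All other inner products are at most $H_5+o(\nu)$ in modulus.
\end{itemize}
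The gaps $H_i-H_{i+1}$ are of order $h\nu$, so they dominate the terms
$o(\nu)$. We now go through the five parts of the stage.

In part 1), $c^+$ increases to $H_1<H_0$, and $|c^-|<\nu$ by \eqref{sum}.
The atoms of group $0$ are therefore selected, in their order. Neither
atom of the pair has been selected yet, so by (a) there is no self
projection step. In part 2) the largest inner product is $c^+=H_1$. Thus
$\vd_j^+$ is selected, and again no self projection step follows.

In part 3), $c^-$ increases to $H_3<H_2$, so group $2$ is selected.
Meanwhile $c^+$ decreases from $0$ to a value $\approx-(1-\eta)\nu$, and
its modulus stays below the tolerance. As $\vd_j^-$ has not been selected,
there is no self projection step.

In part 4) the largest inner product is $c^-=H_3$, so $\vd_j^-$ is
selected. The tolerance of this iteration is $\bar\eps$. By (a), only the
pair can take part in the self projection. By \eqref{theta} and the
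definition of $N_j$, the $m$-th alternating step has size
$\bar\eps(\cos2\theta)^{m-N_j}$. This is at least $\bar\eps$ precisely when
$m\le N_j$, so exactly $N_j$ steps are made.

At the start of part 5) one of $c^\pm$ is zero and the other is positive
and less than $\bar\eps$. Group $4$ is selected. Both $c^\pm$ remain
nonnegative, and at each iteration the larger one decreases by an amount
$\approx\nu/(2n_j)$. The tolerance decreases by at most
$p\,\eps_k/k=\O(h)\nu/n_j$, which is less. Hence $c^\pm$ stay below the
tolerance, and no self projection step occurs.

Thus SPMP realizes \eqref{stage} for all $j>j_0$. For $k$ in stage $j$,
$$\|\vr^k\|\ge\|\vr^{k_j}\|\ge\|\vx_j\|=e^{-\beta t_j}\ge c\,k^{-p\beta},$$
and the first $k_{j_0}$ iterations are covered by decreasing $c$. Given a
small $\delta$, let $j$ be the last stage with $e^{-\beta t_j}>\delta$.
This stage is completed before the error falls to $\delta$, and
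$\nu_j\le C\delta^{1/\beta}$. By \eqref{N} it contains
$N_j\ge c\,\delta^{2-2/\beta}$ self projection steps.
\end{proof}

{\bf Remark 3:} Consider the supremum of the exponents $\alpha$ such that
$\|\vr^k\|=\O(k^{-\alpha})$ for every dictionary and every signal with
$\|\vf\|_{\D}<\infty$. Orthonormal dictionaries show that it is at most
$1/2$. By Theorems \ref{tdec} and \ref{tlow}, for $\eps_k=k^{-p}$ with
$p>2/3$ it equals $\min\{p/4,1/2\}$. The lower bound also applies to
finite dictionaries over any given number $K$ of iterations. Indeed,
retaining only $\ve'_0$, $\vd'$ and the first $K$ selected atoms leaves
those iterations unchanged.

{\bf Remark 4:} Self projections can be harmful. MP has error
$\O(k^{-0.18})$ whenever $\|\vf\|_{\D}<\infty$ \cite{Sil04}. For
$2/3<p<0.72$, Theorem \ref{tlow} therefore provides a signal and a
dictionary for which SPMP converges polynomially more slowly than MP.

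{\bf Remark 5:} For $p=2$, Theorem \ref{tdec} gives the error $\delta$
with $\delta^{-2}$ atoms and $\delta^{-6}$ self projection steps, up to
logarithmic factors. Letting $\beta\downarrow1/4$ in Theorem \ref{tlow}
shows that no $p>2/3$ lowers the exponent $6$. Relaxed greedy algorithms
\cite{DT96} reach the rate $k^{-1/2}$ at a much lower cost, so the main
algorithmic gain of Theorem \ref{tdec} concerns compact dictionaries. For
these, $p=4s$ needs only $\delta^{-1/s}$ atoms, again with $\delta^{-6}$
steps and up to logarithmic factors.

\section{Conclusions}
\label{Con}
The dependence of the SPMP approximation on the tolerance of the self
projections was established with no hypothesis on the conditioning of the
selected atoms. With a fixed tolerance $\eps$, the method keeps the
worst-case rate of OMP for a number of iterations of order
$\log(1/\eps)$. After that it can stagnate for almost $\eps^{-2}$
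iterations, even in a space of logarithmic dimension.

Letting the tolerance decrease as $k^{-p}$ removes this limitation and
requires no additional storage. The rate $k^{-1/2}$ is recovered for
$p>2$, and the entropy rate $k^{-s}$ for $p>4s$, with a polynomial number
of steps. As far as these rates are concerned, SPMP need not be
restricted to well posed problems. For general dictionaries the threshold
$p=2$ and the exponent $p/4$ below it were shown to be sharp.

The results are worst-case statements in exact arithmetic. The analysis
does not decide whether the logarithm at $p=4s$ is necessary, or whether
the threshold $4s$ is sharp for $s>1/2$. The exponent for $p\le2/3$ is
also left open.

\end{document}
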